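# Degree-Uniform Stability of Smooth Splines and the Convergence Rate of the Augmented Lagrangian Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multivariate spline method turns the linearized Navier-Stokes equations into a nonsymmetric system

$$\begin{pmatrix} A & L^T\\ L&0\end{pmatrix}\begin{pmatrix} c\\ \lambda\end{pmatrix}=\begin{pmatrix}\mathbf F\\ \mathbf G\end{pmatrix}.\tag{1}$$

Here $c$ represents a discontinuous piecewise polynomial field of degree $d$ on a triangulation in $\mathbb R^n$, and $Lc=\mathbf G$ imposes $C^r$ smoothness, the boundary values and incompressibility. We take the convection term in skew-symmetric form and assemble a weight matrix from vertex stars. We prove that the augmented Lagrangian algorithm then converges at a rate independent of both the mesh size and the degree, for all $n\ge2$, $r\ge0$ and $d\ge2^n(r+1)+2$. The proof rests on two theorems on smooth splines. For $d\ge 2^nr+1$, a piecewise polynomial is, up to a constant, as close to the $C^r$ splines of the same degree as it is to $H^{r+1}$, both with zero boundary conditions. For $d\ge2^n(r+1)+2$, the divergence on $C^r$ spline fields has a uniformly bounded right inverse on its range. The triangulation enters the constants only through its shape regularity and a scale-invariant measure of near singularity.

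*Key words:* Augmented Lagrangian Algorithm, Multivariate Splines, Inf-Sup Condition

*MSC:* 65F10, 65N30, 41A15

## 1 Introduction

Given a symmetric positive definite matrix $M$, parameters $\gamma,\rho>0$ and a vector $\lambda^{(0)}$, the augmented Lagrangian algorithm for (1) is

$$\begin{cases}(A+\gamma L^TM^{-1}L)c^{(l+1)}+L^T\lambda^{(l)}=\mathbf F+\gamma L^TM^{-1}\mathbf G,\\ \lambda^{(l+1)}=\lambda^{(l)}+\rho M^{-1}(Lc^{(l+1)}-\mathbf G).\end{cases}\tag{2}$$

It tolerates redundant constraints, so one can compute with splines of any degree and smoothness without constructing a basis [5]. For $\gamma=\rho=1/\epsilon$, Awanou and Lai [4] proved

$$\|c-c^{(l+1)}\|\le C\epsilon\|c-c^{(l)}\|.\tag{3}$$

Their constant involves the smallest nonzero singular value of $L$, and its dependence on the mesh and the degree is not estimated. The sharper bounds of Farrell, Neilan, Parker and Scott [13] likewise take the discrete inf-sup constant as given. Rescaling $M$ does not help, since it is the same as decreasing $\epsilon$ and spoils the conditioning of the augmented matrix. What is needed is a two-sided comparison of $(M^{-1}Lv,Lv)^{1/2}$ with the distance from $v$ to $\operatorname{Ker}(L)$.

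We prove such a comparison for every smoothness and dimension. In the following results, the constants depend on the shape regularity $\kappa$ and the number $\Theta$ of Section 2, but not on the mesh size or the degree.

- For $d\ge2^nr+1$, the jumps of a piecewise polynomial can be removed stably without raising its degree (Theorem 6). Hence $C^r$ splines approximate every function of $H_0^{r+1}$ as well, up to a constant, as discontinuous piecewise polynomials of the same degree (Corollary 7).
- For $d\ge2^n(r+1)+2$, the $C^r$ spline fields vanishing on the boundary and their divergences form an inf-sup stable pair (Theorem 9).
- For the same degrees, skew-symmetric convection and a locally defined $M$, estimate (3) holds uniformly. The symmetric part of the augmented matrix remains uniformly equivalent to a broken $H^1$ inner product (Theorem 11).

Earlier degree-uniform results on general triangulations concern low smoothness. For continuous elements, the equivalence of local and global approximation is due to Veeser [21], with degree-uniform forms for $n\le3$ in [11] and [22]. For $r=0$ and $n=2$, Theorem 9 is the theorem of Scott and Vogelius [20], made uniform in the degree by Ainsworth and Parker [2], and it is known for $d\ge4$. For $r=0$ and $n=3$, see [9], [17] on Freudenthal meshes and the discussion in [13]. Planar $C^1$ splines are treated in [1] and [3], and higher-order traces on a single tetrahedron in [19]. The threshold $2^nr+1$ is that of the fixed-degree elements of Hu, Lin and Wu [16]. Our concern is $r\ge1$. We know of no earlier degree-uniform result of this kind on general triangulations when $r\ge2$, or when $r\ge1$ and $n\ge3$.

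Smooth splines satisfy hidden relations between high derivatives on faces of low dimension, and the energy norm does not control those derivatives. We realize the relations by averages of affine changes of variable, which preserve the degree and are bounded in all Sobolev norms. We work in $W^{m,p}$ with $p$ irrational, where no Hardy inequality is critical, and reach $p=2$ by interpolation. The construction borrows Hestenes' reflections [15], the extension of Babuška and Suri [6], Muñoz-Sola's division by barycentric coordinates [18], and the doubling of the order of smoothness in [16]. Lemma 3 is related to the bubble transform of Falk and Winther [12]. Lemma 8 starts from the regularized Poincaré operator [8], estimated in the manner of Durán [10].

Section 2 fixes the notation. Sections 3 and 4 treat the smoothness conditions and the divergence, and Section 5 gives the convergence rate.

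## 2 Preliminaries

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded connected polyhedral Lipschitz domain, and let $\triangle$ be a triangulation of it by closed simplices $T$ of diameter $h_T$. Let $\kappa$ bound the ratio of $h_{T'}$ to the inradius of $T$ whenever $T\cap T'\neq\emptyset$. A facet is a face of dimension $n-1$. The vertices of a given simplex are denoted by $a_i$ and its barycentric coordinates by $b_i$.

We put $C^\infty(\triangle)=\prod_TC^\infty(T)$ and $S_d^{-1}=\prod_T\mathbb P_d$. Derivatives are taken simplex by simplex. A function *vanishes to order* $K$ on a set if all its derivatives of order less than $K$ vanish there. An operator *preserves the degree* if it maps $\mathbb P_d$ into $\mathbb P_d$ for every $d$. We use the scaled norms

$$\|v\|_{m,p,T}^p=\sum_{j\le m}h_T^{(j-m)p}\|D^jv\|_{L^p(T)}^p,\qquad \|v\|_{m,p}^p=\sum_T\|v\|_{m,p,T}^p,$$

and from now on $\|\cdot\|$ is the $L^2$ norm.

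Fix $r\ge0$ and $1\le m\le r+1$. For each facet $F$, choose a unit normal $\mathbf n_F$ and a simplex $T_F\supset F$. Let $T_F'$ be the other simplex containing $F$; terms involving $T_F'$ are omitted on the boundary. Set $r_F=r$ for interior facets and $r_F=m-1$ for boundary facets, and define

$$\operatorname{tr}_Fg=(\partial_{\mathbf n_F}^jg|_F)_{0\le j\le r_F},\qquad J_Fv=\operatorname{tr}_Fv_{T_F}-\operatorname{tr}_Fv_{T_F'}.$$

The spline space with boundary conditions is

$$\mathcal S_d=S_d^r(\triangle)\cap H_0^m(\Omega)=\{v\in S_d^{-1}:J_Fv=0\text{ for all }F\}.$$

Let $f$ be a face of dimension $k<n$. Choose orthonormal coordinates $x=(x',t)$, $t\in\mathbb R^{n-k}$, with $f\subset\{t=0\}$. Let $\mathbb H_i$ be the space of homogeneous polynomials of degree $i$ in $t$, with the $L^2$ norm of the unit ball, and let $\mathbb H_i=0$ for $i<0$. For smooth $v$, let $v^{[i]}(x')\in\mathbb H_i$ be the term of degree $i$ in the Taylor expansion in $t$ at $(x',0)\in f$.

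A facet $F\supset f$ lies in the zero set of a linear form $\ell_F(t)$. Taking differences across these facets defines

$$\mathbf J_{f,i}:\prod_{T\supset f}\mathbb H_i\to\prod_{F\supset f}\mathbb H_i/\ell_F^{r_F+1}\mathbb H_{i-r_F-1}.$$

We denote its kernel by $\mathcal S_{f,i}$. For $i\ge1$ we also set

$$\mathbf D_{f,i}=\operatorname{div}_t:(\mathcal S_{f,i})^{n-k}\to\prod_{T\supset f}\mathbb H_{i-1}.$$

Let $\Theta$ be the smallest nonzero singular value of these maps, over all $f$ and all $i\le2^{n-1}(r+1)$.

The number $\Theta$ is positive for every triangulation, including those with exactly singular vertices or edges. It depends only on angles, and not on $d$. It is bounded below on any family of triangulations with finitely many facet normals in all, since only finitely many configurations then occur. The midpoint refinements used in [4] are such a family. Some quantity of this type is needed already for the divergence with $n=2$ and $r=0$, see [20], [13].

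Unless stated otherwise, $C$ depends only on $n$, $r$, $\kappa$, a lower bound for $\Theta$, and the exponents and orders in the statement at hand. It never depends on $d$.

## 3 Smoothness Conditions

In this section we remove jumps without raising the degree. We begin with four local lemmas, in whose proofs we may assume $h_T=1$.

**Lemma 1** *Let $f$ be a proper face of $T$ and of $T'$, where $T=T'$ is allowed, and let $\Lambda_i:\mathbb H_i\to\mathbb H_i$, $i<K$, be linear. There is a degree-preserving linear operator $R:C^\infty(T')\to C^\infty(T)$ such that $(Rv)^{[i]}=\Lambda_iv^{[i]}$ on $f$ for $i<K$. At each point of $f$, $Rv$ vanishes to at least the same order as $v$. For $l,j\ge0$ and $1<p<\infty$,*

$$\|Rv\|_{l,p,T}+\big\||t|^jD^{l+j}Rv\big\|_{L^p(T)}\le C\max_i\|\Lambda_i\|\,\|v\|_{l,p,T'}.\tag{4}$$

Proof: The affine maps fixing $f$ pointwise are $\sigma(x',t)=(x'+Pt,Qt)$. Pair the vertices of $T$ outside $f$ with those of $T'$ outside $f$, and send each to the midpoint between its partner and the barycenter of $T'$. This gives an invertible $\sigma$. On a ball of matrices $(P,Q)$ around it, of radius depending only on $n$ and $\kappa$, we have $\sigma(T)\subset T'$, and $D\sigma$ and its inverse are bounded. For $\psi$ smooth and supported in this ball, set

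$$Rv=\int (v\circ\sigma)\,\psi(P,Q)\,dP\,dQ.$$

This operator preserves the degree and the order of vanishing at points of $f$. By Taylor's formula, it has the required expansion if, for $|\alpha|+|\beta|<K$,

$$\int(Qt)^\alpha\psi=\Lambda_{|\alpha|}t^\alpha,\qquad\int(Pt)^\beta(Qt)^\alpha\psi=0\quad(\beta\ne0).$$

For $|\alpha'|=|\alpha|$, the coefficient of $t^{\alpha'}$ in $(Qt)^\alpha$ is a nonzero combination of those monomials in $Q$ whose exponent matrices have row sums $\alpha$ and column sums $\alpha'$. Different pairs $(\alpha,\alpha')$ involve different monomials. The conditions can therefore be met by prescribing finitely many moments of $\psi$. Each derivative of $\psi$ can be taken bounded by $C\max\|\Lambda_i\|$.

The first bound in (4) follows by a change of variables. For the second, each $t_a(\partial_{x_e}v)\circ\sigma$ is the derivative of $v\circ\sigma$ with respect to an entry of $(P,Q)$. After $j$ integrations by parts, $t^\alpha D^{l+j}Rv$ with $|\alpha|=j$ is an integral of $(D^lv)\circ\sigma$ against a bounded weight. □

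**Lemma 2** *Let $p>1$ be irrational. If $v\in C^\infty(T)$ vanishes to order $m$ on a proper face $f$, then*

$$\|\operatorname{dist}(\cdot,f)^{j-m}D^jv\|_{L^p(T)}\le C\|v\|_{m,p,T},\qquad 0\le j\le m.$$

Proof: Write $x=(1-\tau)y+\tau z$ with $y\in f$ and $z$ in the opposite face. Then $\tau$ is comparable to $\operatorname{dist}(x,f)$. For $\tau<1/2$, $dx$ is comparable to $\tau^{e-1}d\tau\,dy\,dz$, where $e=n-\dim f$. For an integer $a\ge1$ we have $ap\ne e$, so Hardy's inequality gives

$$\int_0^{1/2}|\phi|^p\tau^{e-1-ap}d\tau\le C\int_0^{1/2}|\phi'|^p\tau^{e-1-(a-1)p}d\tau+C\int_{1/4}^{1/2}|\phi|^pd\tau$$

for smooth $\phi=O(\tau^a)$. Apply this along the segments from $y$ to $z$, with $\phi=D^jv$ and $a=m-j$, for $j=m-1,\dots,0$ in turn. □

The next lemma replaces multiplication by a cut-off function, which would raise the degree. The boundary of a vertex is understood to be empty.

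**Lemma 3** *Let $f$ be a proper face of $T$ and $K\ge m$. On the functions $v\in C^\infty(T)$ that vanish to order $2K-1$ on $\partial f$, there is a linear operator $X$ with values in $C^\infty(T)$ such that:*

*(i) $Xv-v$ vanishes to order $K$ on $f$, and $Xv$ vanishes to order $K$ on each facet of $T$ not containing $f$;*

*(ii) if $v\in\mathbb P_d$ and $d\ge2K-1$, then $Xv\in\mathbb P_d$;*

*(iii) $\|Xv\|_{m,p,T}\le C\|v\|_{m,p,T}$ for every irrational $p>1$.*

Proof: Let $a_0,\dots,a_k$ be the vertices of $f$. Put $B=b_0\cdots b_k$ and $\mu=\min_{j\le k}b_j$. For $j\le k$, choose $\psi_j$ smooth and supported in an interior ball close to $a_j$, with $\int\psi_jP=P(a_j)$ for all $P\in\mathbb P_{2K-2}$. For $I\subset\{0,\dots,k\}$ define

$$R_Iv(x)=\int v\Big(x+\sum_{j\in I}b_j(x)(y_j-a_j)\Big)\prod_{j\in I}\psi_j(y_j)\,dy_j,$$

and let

$$\Pi v=\sum_I(-1)^{|I|}R_Iv,\qquad u=v-\Pi v.$$

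The affine maps involved send $T$ into $T$ and are close to the identity. For $j\notin I$, Taylor's formula gives $R_{I\cup\{j\}}v-R_Iv=O(b_j^{2K-1})$. Hence $\Pi v$ vanishes to order $2K-1$ on the facets $b_j=0$, $j\le k$, and $u$ vanishes to that order on $\partial f$.

Only nonempty sets $I$ occur in $u$. Integrating by parts in one of the variables $y_j$, as in Lemma 1, we get

$$\|u\|_{m,p,T}+\|\mu^iD^{m+i}u\|_{L^p(T)}\le C\|v\|_{m,p,T},\qquad i\ge0.\tag{5}$$

We now restore the derivatives on $f$. Let $\pi:T\to f$ be the affine projection that sends the remaining vertices to the barycenter of $f$. Set $Xv=\Pi v+Yu$, where

$$Yu(x)=B(x)^K\sum_{|\alpha|<K}\frac{(x-\pi x)^\alpha}{\alpha!}\,\partial^\alpha\Big(\frac u{B^K}\Big)(\pi x).$$

By Leibniz' rule, $Yu$ is a linear combination of the terms

$$B(x)^K(x-\pi x)^\alpha\,\frac{\partial^\beta u}{\prod_{j\le k}b_j^{K+e_j}}(\pi x),\qquad e_j\ge0,\quad\sum e_j=|\alpha|-|\beta|.\tag{6}$$

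The restriction of $\partial^\beta u$ to $f$ is divisible by $B^{2K-1-|\beta|}$, and $K+e_j\le2K-1-|\beta|$. So the quotient in (6) is smooth on $f$, and $Yu$ is a smooth multiple of $B^K$. By Taylor's formula, $Yu-u$ vanishes to order $K$ in the relative interior of $f$, hence on $f$. This proves (i).

If $v\in\mathbb P_d$ and $k\ge1$, the quotient is a polynomial on $f$ of degree at most $d-K(k+1)-|\alpha|$, and is zero if this number is negative. If $k=0$, then $Yu\in\mathbb P_{2K-1}$. This proves (ii).

For (iii), let $\delta=\mu\circ\pi=\mu+\frac1{k+1}\sum_{i>k}b_i$. This function is comparable to the distance to $\partial f$ if $k\ge1$, and equals $1$ if $k=0$. For $j\le k$ we have

$$b_j(x)\le b_j(\pi x),\qquad \delta(x)\le b_j(\pi x),\qquad |x-\pi x|\le C\delta(x).$$

So the factor multiplying $\partial^\beta u(\pi x)$ in (6) has derivatives of order $l$ bounded by $C\delta^{|\beta|-l}$. The fiber of $\pi$ over $z\in f$ has measure at most $C\mu(z)^{n-k}$. It follows that

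$$\|Yu\|_{m,p,T}^p\le C\sum_{i<K+m}\int_f\mu(z)^{n-k}\,|\mu(z)^{i-m}D^iu(z)|^p\,dz.$$

On the simplex $T_z=z+\frac12\mu(z)(T-z)$, both $\mu$ and $\delta$ are comparable to $\mu(z)$. Sobolev's inequality on $T_z$ bounds the integrand by $C\mu(z)^{-k}\int_{T_z}\Phi^p$, where

$$\Phi=\sum_{i\le m}\delta^{i-m}|D^iu|+\sum_{m<i<K+m+n}\mu^{i-m}|D^iu|.$$

For given $x$, the points $z\in f$ with $x\in T_z$ form a set of measure at most $C\mu(x)^k$. Fubini's theorem gives $\|Yu\|_{m,p,T}\le C\|\Phi\|_{L^p(T)}$. Lemma 2, applied to the faces of $\partial f$, and (5) complete the proof. □

The following extension is classical, cf. [6], [19].

**Lemma 4** *Let $F$ be a facet of $T$. There is a degree-preserving linear operator $E$ on $C^\infty(T)$, bounded in $W^{m,p}(T)$ for $1<p<\infty$, such that $Ev$ depends only on the derivatives of $v$ of order less than $m$ on $F$ and reproduces them.*

Proof: Take the unit simplex with $F\subset\{t=0\}$. Let $\psi$ be smooth and supported inside $F$, with integral $1$ and vanishing moments of orders $1,\dots,m-1$. Put

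$$Ev(x',t)=\sum_{j<m}\frac{t^j}{j!}\int\partial_t^jv(x'+ty,0)\,\psi(y)\,dy.$$

Only the boundedness needs an argument. After integration by parts, $D^mEv$ is a sum of terms $t^{-1}\int D^{m-1}v(x'+ty,0)\tilde\psi(y)\,dy$ with $\int\tilde\psi=0$. Subtracting $D^{m-1}v(x',0)$ under the integral bounds their $L^p$ norms by the $W^{1-1/p,p}(F)$ seminorm of $D^{m-1}v$. Lower derivatives are bounded by $L^p$ norms of traces. The trace theorem concludes. □

We treat two cases together. In the *scalar case*, $\bar r=r$ and the data are functions $g_F\in C^\infty(T_F)$, one for each facet. In the *vector case*, $m=1$, $\bar r=r+1$, the $g_F$ have $n$ components, and the data also include $q\in C^\infty(\triangle)$. Statements about $q$ are to be ignored in the scalar case.

A *witness* for the data is a piecewise smooth $v$ with $J_Fv=\operatorname{tr}_Fg_F$ for all $F$ and $\operatorname{div}v=q$. No bound on $v$ is assumed.

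**Lemma 5** *On the data that have a witness, there is a linear operator $\mathcal R$ such that $w=\mathcal R(g,q)$ is piecewise smooth and:*

*(i) $J_Fw=\operatorname{tr}_Fg_F$ for all $F$, and $q-\operatorname{div}w$ vanishes to order $r+1$ on the boundary of each simplex;*

*(ii) if $d\ge2^n\bar r+1$, the $g_F$ have degree at most $d$ and $q\in S_{d-1}^{-1}$, then $w$ has degree at most $d$;*

*(iii) for irrational $p>1$,*

$$\|w\|_{m,p,T}\le C\sum_F\|g_F\|_{m,p,T_F}+C\sum_{T'}\|q\|_{L^p(T')},$$

*where $T_F$ and $T'$ range over $n$ layers of simplices around $T$.*

Proof: Let $K_k=2^{n-1-k}\bar r+1$, so that $K_{k-1}=2K_k-1$. Apply Lemma 1 on $F$ with $\Lambda_i=I$ for $i\le r_F$ and $\Lambda_i=0$ for $r_F<i<K_0$. This gives operators $U_F$ and $U_F'$ that take functions on $T_F$ and $T_F'$, respectively, to functions on $T_F$. Put

$$[v]_F=U_Fv_{T_F}-U_F'v_{T_F'},\qquad\text{so that}\quad\operatorname{tr}_F[v]_F=J_Fv.\tag{7}$$

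Call the data *$k$-flat* if, on each face $f$ of dimension $k$, the $U_Fg_F$ with $F\supset f$ vanish to order $K_k$ and the $q_T$ with $T\supset f$ vanish to order $K_k-1$.

For a witness $v$ and $i<K_0$, the vector $\mathbf J_{f,i}v^{[i]}$ is the class of $((U_Fg_F)^{[i]})_{F\supset f}$. Each $(U_Fg_F)^{[i]}$ has degree at most $r_F$ in the variable normal to $F$, so it vanishes exactly when its class does. The first flatness condition therefore says that $v^{[i]}\in\mathcal S_{f,i}$ along $f$ for $i<K_k$, componentwise in the vector case.

For $k=0,\dots,n-1$ we turn $(k-1)$-flat data into $k$-flat data, with no hypothesis when $k=0$. Fix a face $f$ of dimension $k$ and a witness $v$. A superscript $+$ denotes the pseudoinverse.

*The jumps.* Apply Lemma 1 to the functions $U_Fg_F$, $F\supset f$, with the blocks of $\mathbf J_{f,i}^+$, and sum over $F$. We obtain functions $\tilde w_T$, $T\supset f$, with

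$$\tilde w^{[i]}=\mathbf J_{f,i}^+\mathbf J_{f,i}v^{[i]},\qquad i<K_k.$$

They depend only on $g$ and vanish to order $K_{k-1}$ on $\partial f$. The function $z=v-\tilde w$ satisfies $z^{[i]}\in\mathcal S_{f,i}$ along $f$ for $i<K_k$.

*The divergence.* In the scalar case put $\hat w=0$. In the vector case let $\tilde q=q-\operatorname{div}\tilde w=\operatorname{div}z$, which vanishes to order $K_{k-1}-1$ on $\partial f$. Split $z=(z',z'')$ into components tangent and normal to $f$. For $1\le i<K_k$,

$$\tilde q^{[i-1]}=\operatorname{div}_tz''^{[i]}+\phi,\qquad\phi=\operatorname{div}_{x'}z'^{[i-1]}\in\mathcal S_{f,i-1}.$$

Now $t\phi\in(\mathcal S_{f,i})^{n-k}$ and $\operatorname{div}_t(t\phi)=(n-k+i-1)\phi$. Hence $\tilde q^{[i-1]}$ lies in the range of $\mathbf D_{f,i}$ at every point of $f$.

Euler's identity gives $\mathbf D_{f,i}^+=\sum_at_a\,(i^{-1}\partial_{t_a}\mathbf D_{f,i}^+)$. Realize the blocks of the maps in parentheses by Lemma 1. This produces a field $\hat w=\sum_at_aR_a\tilde q$, normal to $f$, with

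$$\hat w^{[0]}=0,\qquad \hat w^{[i]}=\mathbf D_{f,i}^+\tilde q^{[i-1]}\quad(1\le i<K_k).$$

Thus $\tilde q-\operatorname{div}\hat w$ vanishes to order $K_k-1$ on $f$, and $\hat w$ vanishes to order $K_{k-1}$ on $\partial f$. Its degree exceeds that of $\tilde q$ by at most one. By (4) with $l=0$ and $j=1$, its $W^{1,p}$ norm is bounded by the $L^p$ norm of $\tilde q$ on the simplices containing $f$.

*The cut-off.* Let $w_f=X(\tilde w+\hat w)$ on each $T\supset f$, using Lemma 3 with $K=K_k$, and let $w_f=0$ elsewhere. Any other $k$-face of $T$ lies in a facet not containing $f$, so $w_f$ vanishes there to order $K_k$. With $w_k=\sum_fw_f$, the new data

$$(g_F-[w_k]_F,\ q-\operatorname{div}w_k)$$

have the witness $v-w_k$ and are $k$-flat.

Finally, set $w=\sum_kw_k$. Since $K_{n-1}=\bar r+1$, flatness for $k=n-1$ gives (i). Property (ii) holds because $2K_0-1=2^n\bar r+1$. Each of the $n$ stages is linear in the data, reaches one layer of simplices, and is bounded by Lemmas 1 and 3. This gives (iii). □

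For $v\in S_d^{-1}$, we measure the jump across $F$ by

$$j_F(v)=\min\{\|g\|_{m,2,T_F}:g\in\mathbb P_d,\ \operatorname{tr}_Fg=J_Fv\}.$$

**Theorem 6** *Let $1\le m\le r+1$ and $d\ge2^nr+1$. For every $v\in S_d^{-1}$,*

$$\min_{s\in\mathcal S_d}\|v-s\|_{m,2}^2\le C\Big(\min_{u\in H_0^m(\Omega)}\|v-u\|_{m,2}^2+\sum_Fj_F(v)^2\Big).\tag{8}$$

*If $m=r+1$, the sum over the facets can be omitted. The constant depends only on $n$, $r$, $\kappa$ and a lower bound for $\Theta$.*

Proof: We first show that for scalar data $g$ and *any* witness $e$,

$$\|\mathcal Rg\|_{m,2}^2\le C\Big(\|e\|_{m,2}^2+\sum_F\|g_F\|_{m,2,T_F}^2\Big).\tag{9}$$

Write $g_F=[e]_F+\eta_F$, where $\operatorname{tr}_F\eta_F=0$. Conversely, every piecewise smooth $e$ and every family of smooth $\eta_F$ with $\operatorname{tr}_F\eta_F=0$ define data with witness $e$.

Let $W_F^{m,p}$ be the subspace of $W^{m,p}(T_F)$ on which the traces of order less than $m$ on $F$ vanish. It is the range of the projection $I-E$, which is the same for all $p$. Smooth functions vanishing near $F$ are dense in it.

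Fix $T$ and rescale so that $h_T=1$. By Lemma 5(iii), the map $(e,\eta)\mapsto(\mathcal Rg)_T$ involves a bounded number of simplices and extends to a bounded operator

$$\prod_{T'}W^{m,p}(T')\times\prod_FW_F^{m,p}\to W^{m,p}(T)$$

for every irrational $p>1$. Choose two such exponents $p_0<2<p_1$. The two extensions agree on the smaller space, by density. The spaces $W^{m,p}(\mathbb R^n)$ form a complex interpolation scale in $p$, and so do their retracts [7], which include all the spaces above. The operator is therefore bounded for $p=2$. Summing the squares over $T$ gives (9).

Now let $g_F$ attain $j_F(v)$. By Lemma 5, $s=v-\mathcal Rg\in\mathcal S_d$. For each $u\in C_c^\infty(\Omega)$, the function $v-u$ is a witness for $g$. So (9) and the density of $C_c^\infty(\Omega)$ in $H_0^m(\Omega)$ give (8).

If $m=r+1$, then $E[v]_F=E[v-u]_F$ is a polynomial of degree at most $d$ with trace $J_Fv$. Hence $j_F(v)\le C\|v-u\|_{m,2,T_F\cup T_F'}$, and the sum in (8) is absorbed in the first term. □

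For $m=r+1$, the proof shows that $v\mapsto v-\mathcal R((E[v]_F)_F)$ extends to a bounded local projection from piecewise $H^m$ functions onto $H_0^m(\Omega)$. This single projection maps $S_d^{-1}$ onto $\mathcal S_d$ for every $d\ge2^nr+1$.

**Corollary 7** *Let $m=r+1$ and $d\ge2^nr+1$. For every $u\in H_0^m(\Omega)$,*

$$\min_{s\in\mathcal S_d}|u-s|_{H^m(\Omega)}^2\le C\sum_{T}\min_{v\in\mathbb P_d}|u-v|_{H^m(T)}^2 .$$

Proof: On each $T$, take a minimizer $v_T$ and add an element of $\mathbb P_{m-1}$ so that $\|u-v\|_{m,2,T}\le C|u-v|_{H^m(T)}$. Apply Theorem 6 and the triangle inequality. □

## 4 Solvability of the Divergence Equation

From here on $m=1$. We first solve the equation on one simplex. Let $B=b_0\cdots b_n$ and $K\ge1$. Let $Q_d$ and $V_d$ be the sets of multiples of $B^K$ in $\mathbb P_{d-1}$ and $\mathbb P_d^n$, respectively, and let $Q_d^0$ consist of the members of $Q_d$ with mean zero.

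**Lemma 8** *For each $q\in Q_d^0$ there is $v\in V_d$ with $\operatorname{div}v=q$ and $\|\nabla v\|\le C\|q\|$. The constant depends only on $n$, $K$ and $\kappa$.*

Proof: By the Piola transformation we may work on a fixed simplex.

*Step 1: solvability.* The space $Q_d$ is spanned by the functions $B_\alpha=b^\alpha/\alpha!$ with $|\alpha|=d-1$ and all $\alpha_i\ge K$. These functions have equal integrals. With $\mathbf e_i$ the unit multi-indices,

$$\operatorname{div}\big((a_i-a_j)B_{\alpha+\mathbf e_i}\big)=B_\alpha-B_{\alpha+\mathbf e_i-\mathbf e_j}.$$

The index set is connected by such moves, so $Q_d^0\subset\operatorname{div}V_d$. This proves the lemma for any bounded range of $d$.

*Step 2: a weighted potential.* Let $\tilde q=q/B^K$. Choose a smooth $\psi$ of integral $1$, supported in a closed ball in the interior of $T$. Put

$$u_j(x)=\int\psi(y)(a_j-y)\int_0^1\tau^{n-1}\tilde q(y+\tau(x-y))\,d\tau\,dy.$$

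Then $\deg u_j\le\deg\tilde q$. Since $\sum_jb_j(x)(a_j-y)=x-y$, Poincaré's formula gives $\operatorname{div}\sum_jb_ju_j=\tilde q$.

Each component of $u_j$ has the form $\mathcal P\tilde q$, where

$$\mathcal Pg(x)=\int\chi(y)\int_0^1\tau^{n-1}g(y+\tau(x-y))\,d\tau\,dy,\qquad\chi\in C_c^\infty.$$

Minkowski's inequality shows that $\mathcal P$ is bounded on $L^2(\mathbb R^n)$. For $|\omega|=1$ and $\xi>0$, the Fourier transform satisfies

$$\widehat{\mathcal Pg}(\xi\omega)=\int_\xi^\infty\hat g(\xi'\omega)\,\hat\chi((\xi-\xi')\omega)\,\frac{d\xi'}{\xi'}.$$

Multiply by $\xi^{(n+1)/2}$, use $\xi\le\xi'$, and apply Young's inequality on each ray. This gives $\|\nabla\mathcal Pg\|\le C\|g\|$.

For $\theta$ below a fixed positive number, the set $T_\theta=\{x\in T:B(x)>\theta\}$ is convex and contains the support of $\psi$. On this set, $u_j$ depends only on $\tilde q|_{T_\theta}$. Hence $\|u_j\|_{H^1(T_\theta)}^2\le C\|\tilde q\|_{L^2(T_\theta)}^2$. Integrating against $\theta^{2K-1}d\theta$, we find

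$$\|B^Ku_j\|+\|B^K\nabla u_j\|\le C\|q\|.$$

Next, $\operatorname{div}(B^{2K}b_i^{-1}(a_i-x))=B^{2K}b_i^{-1}((2K-1)b_i^{-1}-c_0)$ for a constant $c_0$. Multiplying by $|u_j|^2$, integrating by parts and using the Cauchy-Schwarz inequality gives $\|B^Ku_j/b_i\|\le C\|q\|$. Therefore $U_j=B^Ku_j$ satisfies

$$\|U_j\|_{H^1}+\sum_i\|U_j/b_i\|\le C\|q\|,\tag{10}$$

and

$$q=\operatorname{div}\sum_jb_jU_j+\sum_{i,j}\frac{b_j}{b_i}\,g_{ij},\qquad g_{ij}=-K\,U_j\cdot\nabla b_i\in Q_d.\tag{11}$$

*Step 3: the singular terms.* Fix $i\ne j$, and write $g=g_{ij}$ and $e=a_i-a_j$. For $0<\tau\le1$ let $\sigma_\tau(x)=x-(1-\tau)b_i(x)e$. This map sends $T$ into $T$ and has Jacobian $\tau$. It multiplies $b_i$ by $\tau$, increases $b_j$, and fixes the other barycentric coordinates. Define

$$g_\tau=b_j^K\,(g/b_j^K)\circ\sigma_\tau=\tau^KB^K\,(g/B^K)\circ\sigma_\tau\in Q_d.$$

Since $b_j\le b_j\circ\sigma_\tau$, (10) gives

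$$\|g_\tau\|_{H^1}\le C\tau^{-1/2}\|q\|,\qquad\|g_\tau/b_i\|\le C\tau^{1/2}\|q\|.$$

For any smooth $\phi$ we have $b_i\,\partial_e(\phi\circ\sigma_\tau)=\tau\,\partial_\tau(\phi\circ\sigma_\tau)$. With $H_\varepsilon=\int_\varepsilon^1g_\tau\,d\tau/\tau$, this yields

$$\frac{b_j}{b_i}\,g=\operatorname{div}(b_jH_\varepsilon\,e)+(K+1)H_\varepsilon+\frac{b_j}{b_i}\,g_\varepsilon.$$

Take $2^K$ times this identity, subtract the same identity with $2\varepsilon$ in place of $\varepsilon$, and divide by $2^K-1$. The polynomial $2^Kg_\varepsilon-g_{2\varepsilon}$ is divisible by $b_iB^K$, because $\sigma_\varepsilon=\sigma_{2\varepsilon}$ where $b_i=0$. So the last term of the combined identity belongs to $Q_d$.

Substituting in (11), and grouping the terms $g_{ii}$ with the $H_\varepsilon$, we get $q=\operatorname{div}v+q_1+q_2$ with $v\in V_d$, $q_1,q_2\in Q_d$ and

$$\|v\|_{H^1}+\|q_1\|_{H^1}\le C_\varepsilon\|q\|,\qquad\|q_2\|\le C\varepsilon^{1/2}\|q\|.$$

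Fix $\varepsilon$ so that $\|q_2\|\le\frac14\|q\|$.

*Step 4: iteration.* The union of the $Q_d^0$ is dense in the $L^2$ functions of mean zero, and $H^1(T)$ embeds compactly in $L^2(T)$. So there is $d_1$, depending only on $n$ and $K$, such that $q_1$ minus its mean lies within $\frac14\|q\|$ of $Q_{d_1}^0$.

The sum $q_1+q_2$ has mean zero. It is therefore within $\frac12\|q\|$ of its projection on $Q_{d_1}^0$, and Step 1 lifts this projection boundedly to $V_{d_1}$. For $d\ge d_1$ we have found $v'\in V_d$ with

$$\|v'\|_{H^1}\le C\|q\|,\qquad q-\operatorname{div}v'\in Q_d^0,\qquad\|q-\operatorname{div}v'\|\le\tfrac12\|q\|.$$

Repeat with the remainder and sum the series in $V_d$. □

**Theorem 9** *Let $r\ge0$, $m=1$ and $d\ge2^n(r+1)+2$. For every $q\in\operatorname{div}\mathcal S_d^n$ there is $w\in\mathcal S_d^n$ with $\operatorname{div}w=q$ and $\|\nabla w\|\le C\|q\|$. The constant depends only on $\Omega$, $n$, $r$, $\kappa$ and a lower bound for $\Theta$.*

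Proof: Call a piecewise polynomial a *bubble* if it vanishes to order $r+1$ on the boundary of each simplex.

*Reduction to a bubble.* Consider the set of all $\tilde q$ for which the vector data $(0,\tilde q)$ have a witness. It contains $q$, and it consists of functions of mean zero. It also contains $\operatorname{div}C_c^\infty(\Omega)^n$, which is dense in the $L^p$ functions of mean zero because its annihilator consists of the constants.

By Lemma 5(iii), $\|\mathcal R(0,\tilde q)\|_{1,p}\le C\|\tilde q\|_{L^p}$ for irrational $p>1$. Extend by density, compose with subtraction of the mean, and apply the Riesz-Thorin theorem. The bound follows for $p=2$. Thus $w_1=\mathcal R(0,q)$ belongs to $\mathcal S_d^n$ and satisfies $\|\nabla w_1\|\le C\|q\|$, and $q_1=q-\operatorname{div}w_1$ is a bubble with $\int_\Omega q_1=0$.

*The mean values.* There is $u\in H_0^1(\Omega)^n$ with $\operatorname{div}u=q_1$ and $\|\nabla u\|\le C(\Omega)\|q_1\|$, see [14]. Let $\bar u$ be its piecewise mean, and let $g_F=\bar u_{T_F}-\bar u_{T_F'}$. The data $(g,0)$ have the witness $\bar u$. So $\phi=\bar u-\mathcal R(g,0)$ belongs to $\mathcal S_d^n$, and its divergence is a bubble.

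The $g_F$ are constants. Hence Lemma 5(iii) for one $p>2$, together with Hölder's inequality, gives $\|\mathcal R(g,0)\|_{1,2}^2\le C\sum_F\|g_F\|_{1,2,T_F}^2$. By the Poincaré and trace inequalities,

$$\|u-\phi\|_{1,2}\le C\|\nabla u\|.\tag{12}$$

For an interior facet $F$, take the product of the barycentric coordinates of $F$, raise it to the power $2r+3$, and extend it as a polynomial $\beta_F$ that is constant along $\mathbf n_F$. The field $\beta_F\mathbf n_F$ is divergence free, and its degree is $n(2r+3)\le2^n(r+1)+2$.

Apply Lemma 3 to this field, with $f=F$ and $K=r+2$, on both adjacent simplices, and extend by zero. We obtain $\zeta_F\in\mathcal S_d^n$, whose divergence is a bubble. It equals $\beta_F\mathbf n_F$ on $F$ and vanishes on the other facets. Lemma 3(iii) with $p>2$ gives $\|\nabla\zeta_F\|\le Ch_{T_F}^{n/2-1}$. Put

$$w_2=\phi+\sum_F\frac{\int_F(u-\phi)\cdot\mathbf n_F}{\int_F\beta_F}\,\zeta_F.$$

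By the trace inequality, the coefficient of $\zeta_F$ is at most $Ch_{T_F}^{1-n/2}\|u-\phi\|_{1,2,T_F}$ in absolute value. So (12) gives $\|\nabla w_2\|\le C\|q\|$. The fields $w_2$ and $u$ have the same flux through every facet. Hence $q_1-\operatorname{div}w_2$ is a bubble with mean zero on each simplex.

*The interior problems.* Lemma 8 with $K=r+1$ lifts this bubble, simplex by simplex, to a field $w_3\in\mathcal S_d^n$ with $\|\nabla w_3\|\le C\|q\|$. Take $w=w_1+w_2+w_3$. □

## 5 Convergence Rate

We now return to (1). We identify a field $v\in(S_d^{-1})^n$ with its vector of coefficients. The matrix $L$ lists the smoothness, boundary and divergence conditions, with any amount of redundancy, so that

$$\operatorname{Ker}(L)=Z=\{v\in\mathcal S_d^n:\operatorname{div}v=0\}.$$

For a viscosity $\nu>0$ and a bounded wind $\mathbf b$, let $A$ be the matrix of

$$a(u,v)=\nu(\nabla u,\nabla v)+\tfrac12(\mathbf b\cdot\nabla u,v)-\tfrac12(\mathbf b\cdot\nabla v,u).$$

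When $\operatorname{div}\mathbf b=0$, this gives the same discrete velocity as the convective form used in [4]. We measure fields in the norm

$$\|v\|_*^2=\|v\|^2+\|\nabla v\|^2+\sum_Fh_{T_F}^{-1}\|v_{T_F}-v_{T_F'}\|_{L^2(F)}^2,$$

whose definition does not involve $d$. In this section, $C$ may also depend on $\Omega$.

For a vertex $y$, let $\omega_y$ be the union of the simplices containing it. Define

$$N_y(v)=\min\{\|w\|_{1,2,\omega_y}:w\in(S_d^{-1})^n,\ J_Fw=J_Fv\text{ for all }F\ni y\},$$

$$N(v)^2=\|\operatorname{div}v\|^2+\sum_yN_y(v)^2.$$

Each $N_y$ is computed from a least squares problem on one star. The quadratic form $N^2$ has kernel $Z$, so

$$(M^{-1}Lv,Lv)=N(v)^2\tag{13}$$

defines a symmetric positive definite $M$ on $\operatorname{Im}(L)$. We extend it by the identity on the orthogonal complement, and write $\|\eta\|_M^2=(M\eta,\eta)$. The matrix $L^TM^{-1}L$ couples only simplices that share a vertex.

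**Lemma 10** *If $d\ge2^n(r+1)+2$, then for all $v\in(S_d^{-1})^n$,*

$$C^{-1}N(v)\le\min_{z\in Z}\|v-z\|_*\le CN(v).$$

Proof: In the definition of $N_y(v)$, take $w=v-\bar v$. Here $\bar v$ is the mean of $v$ over $\omega_y$ if $y$ is an interior vertex, and $\bar v=0$ otherwise. Apply Poincaré's inequality on each simplex, and compare the means across the facets through $y$. This gives $N(v)\le C\|v\|_*$. The first inequality follows, since $N(v)=N(v-z)$ for $z\in Z$.

For the second, let $w_y$ attain $N_y(v)$ and let $\chi_y$ be the hat function at $y$. The field $u=\sum_y\chi_y(v-w_y)$ belongs to $H_0^1(\Omega)^n$, and

$$\|v-u\|_{1,2}=\Big\|\sum_y\chi_yw_y\Big\|_{1,2}\le CN(v).$$

For $y\in F$, (7) gives $j_F(v)\le\|[w_y]_F\|_{1,2,T_F}\le CN_y(v)$. Theorem 6, applied componentwise, yields $s\in\mathcal S_d^n$ with $\|v-s\|_{1,2}\le CN(v)$. Then $\|v-s\|_*\le CN(v)$ and $\|\operatorname{div}s\|\le CN(v)$. Let $w$ be the field given by Theorem 9 for $q=\operatorname{div}s$, and take $z=s-w$. □

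**Theorem 11** *Let $n\ge2$, $r\ge0$ and $d\ge2^n(r+1)+2$. Let $A$ and $M$ be as above, let $\mathbf G,\lambda^{(0)}\in\operatorname{Im}(L)$, and let $0<\rho<2\gamma$. Put $\Gamma=\nu+\|\mathbf b\|_{L^\infty}$. There is a constant $C$, depending only on $\Omega$, $n$, $r$, $\kappa$ and a lower bound for $\Theta$, such that the following statements hold.*

*(i) The system (1) has a unique solution with $\lambda\in\operatorname{Im}(L)$. For all $v$,*

$$C^{-1}\min(\nu,\gamma)\|v\|_*^2\le((A+\gamma L^TM^{-1}L)v,v)\le C(\nu+\gamma)\|v\|_*^2.$$

*(ii) With $\Lambda=C\Gamma^2/\nu$, the iterates (2) satisfy*

$$\|\lambda-\lambda^{(l+1)}\|_M\le\Big(1+\frac{\rho(2\gamma-\rho)}{(\Lambda+|\gamma-\rho|)^2}\Big)^{-1/2}\|\lambda-\lambda^{(l)}\|_M,$$

$$\|c-c^{(l+1)}\|_*\le\frac{C\,\Gamma}{\nu\sqrt{\rho(2\gamma-\rho)}}\,\|\lambda-\lambda^{(l)}\|_M.$$

*(iii) If $\gamma=\rho=1/\epsilon$, then for $l\ge1$,*

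$$\|c-c^{(l+1)}\|_*\le C\,\Gamma^3\nu^{-2}\,\epsilon\,\|c-c^{(l)}\|_*.$$

Proof: We have $|a(u,v)|\le\Gamma\|u\|_*\|v\|_*$ and $a(v,v)=\nu\|\nabla v\|^2$. On $Z$, Poincaré's inequality gives $\|z\|_*\le C\|\nabla z\|$. So $a$ is coercive on $Z$, and (1) is uniquely solvable as stated. Taking $z\in Z$ nearest to $v$, Lemma 10 gives $\|v\|_*\le C(N(v)+\|\nabla v\|)$. Together with $N(v)\le C\|v\|_*$, this proves (i).

Put $e=c^{(l+1)}-c$ and $\eta^{(l)}=\lambda^{(l)}-\lambda\in\operatorname{Im}(L)$. Then

$$(A+\gamma L^TM^{-1}L)e+L^T\eta^{(l)}=0,\qquad\eta^{(l+1)}=\eta^{(l)}+\rho M^{-1}Le.\tag{14}$$

As in [4], we expand $\|\eta^{(l+1)}\|_M^2$ and test the first equation with $e$. This gives

$$\|\eta^{(l)}\|_M^2-\|\eta^{(l+1)}\|_M^2=2\rho\,a(e,e)+\rho(2\gamma-\rho)N(e)^2\ge\rho(2\gamma-\rho)N(e)^2.\tag{15}$$

By (14), $a(e,z)=0$ for all $z\in Z$. For the $z$ nearest to $e$, it follows that

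$$\nu\|z\|_*^2\le C\,a(z-e,z)\le C\,\Gamma N(e)\|z\|_*.$$

Hence

$$\|e\|_*\le C(\Gamma/\nu)N(e).\tag{16}$$

By Lemma 10 and (13), there is $v$ with $Lv=M\eta^{(l+1)}$ and $\|v\|_*\le CN(v)=C\|\eta^{(l+1)}\|_M$. Testing (14) with this $v$, we get

$$\|\eta^{(l+1)}\|_M^2=-a(e,v)-(\gamma-\rho)(M^{-1}Le,Lv).$$

With (16), this yields

$$\|\eta^{(l+1)}\|_M\le(\Lambda+|\gamma-\rho|)N(e).\tag{17}$$

The first estimate in (ii) follows from (15) and (17), and the second from (15) and (16).

For (iii), use (17) at the previous step. It gives

$$\|\eta^{(l)}\|_M\le\Lambda N(c^{(l)}-c)\le C\Lambda\|c^{(l)}-c\|_*,$$

which we insert in the second estimate of (ii). □

On a fixed triangulation, only finitely many degrees lie below our thresholds. By the equivalence of norms in finite dimensions, Theorems 6, 9 and 11 therefore hold for all $d\ge1$, with constants that depend on $\triangle$ but not on $d$.

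## 6 Conclusion

For splines of any fixed smoothness in any dimension, and for $d\ge2^n(r+1)+2$, the constant in the estimate of Awanou and Lai can be made independent of the mesh size and the degree. This requires the weight (13), skew-symmetric convection, and triangulations with $\kappa$ and $1/\Theta$ bounded. The augmented matrix keeps a uniformly equivalent symmetric part, so the rate is not obtained by enlarging the penalty.

The degree thresholds are not claimed to be optimal, and the one in Theorem 9 is not when $n=2$ and $r=0$. The constants are not explicit, the rate is not uniform in the viscosity, and no numerical tests are reported.
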